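# The Price of Never Killing a Straggler in Task Replication

Claude

*Autonomous unpublished manuscript*

## Abstract

A scheduler facing a slow copy of a task can keep it running and add replicas, or it can kill the copy and start again. The replication model of Wang, Joshi and Wornell allows only the first option. We ask how much this restriction can cost when execution times are i.i.d. with a known, arbitrary distribution, machines are unlimited, and launching is free.

We show that every static policy that kills can be replaced by a randomized static policy that never kills, finishes stochastically no later, and uses at most $\gamma\approx3.086$ times the expected machine time. The constant $\gamma$ is optimal, already for one task. For one task and a weighted sum of expected completion time and expected machine time, the worst-case loss is exactly $\kappa\approx2.3645$ whenever machine time has positive weight. Bimodal execution times approach both constants.

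For any number of tasks, we also bound the value of dynamic decisions. Giving all tasks one fixed vector of starting times raises the optimal weighted sum by a factor of at most $e/(e-1)$ over dynamic policies that never kill, and at most $3.16$ over all dynamic policies.

## 1 Introduction

A parallel job in a data center ends when its slowest task ends, so a few slow machines can dominate its response time [1]. A standard remedy is to run several copies of a task and use the first result. Wang, Joshi and Wornell [2] formalized the resulting trade-off between completion time and machine time. In their model a policy is a list of starting times, and every copy runs until its task is finished.

This excludes another standard remedy, which is to kill a copy that has run too long. Killing looks much more powerful. A scheduler that kills can try many copies and pay only briefly for the failures. A scheduler that does not kill pays for all its failures until the task ends, and a straggler can be arbitrarily slow.

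In this paper we ask: *how much can be lost by never killing a copy of an unfinished task?* The loss turns out to be bounded by constants that do not depend on the execution time distribution or on the number of tasks.

### 1.1 Related prior work

The closest work is the follow-up [3] to [2]. It compares keeping and killing the original copy in single-fork policies, gives a sufficient condition for each choice to be better, and analyzes shifted exponential and Pareto execution times. Aktas and Soljanin [4] study relaunching under heavy tails. Badita, Parag and Aggarwal [5] analyze static multi-fork policies without killing for shifted exponential times. When only machine time matters and killing is allowed, Luby, Sinclair and Zuckerman [6] showed that restarting with a fixed timeout is optimal.

The same model appears in the physics of random search. Campos and Méndez [7] add searchers at a constant rate, and Linn and Kumar [8] relate random recruitment and removal of searchers to restarting. Meyer and Rieger [9] compare periodic launching with restarting for one-dimensional diffusion, and note that this example does not yield a general quantitative comparison. We know of no earlier distribution-free bound between the optimal policies with and without killing.

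For several tasks, [2] shows that scheduling each task separately can be suboptimal, but does not bound the advantage of dynamic policies. In stochastic load balancing on a fixed set of machines, the corresponding advantage is unbounded [10].

Several of our tools are known. The variational problem defining $\kappa$ is the one-sided linear search problem for an exponential target. Baryshnikov and Zharnitsky [11] proved that it has a minimizer and analyzed its stationarity recursion, and it also arises in the reservation problem of Aupy et al. [12]. Representing completions by hidden uniform thresholds is a device used by Crutchfield et al. [13]. We bound an expected maximum as in Lai and Robbins [14], using the conditional value at risk [15]. The factor $e/(e-1)$ comes from the same binomial estimate as in correlation gap bounds [16].

### 1.2 Our contribution

All results assume i.i.d. execution times with a known distribution, unlimited machines and no launch cost.

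1. Killing can be removed from any static policy, for any number of tasks, without increasing any quantile of the completion time. The new policy is randomized and uses at most $\gamma\approx3.086$ times the expected machine time. Already for one task, $\gamma$ is optimal and randomization is necessary.
2. For one task and the cost function of [2], never killing loses a factor of at most $\kappa\approx2.3645$. This is optimal for every weighting that gives machine time positive weight.
3. For any number of tasks, optimizing a single task for its *tail* completion time, and giving all tasks the resulting starting times, loses at most $e/(e-1)$ against dynamic policies that never kill. It loses at most $3.16$ against all dynamic policies. The last constant cannot be lowered below $\kappa$, but we do not determine its best value.

### 1.3 Organization of the paper

Section 2 gives the model and Section 3 an example. Sections 4 and 5 state the single-task and multi-task results, which are proved in Sections 6 and 7. Section 8 discusses limitations and open problems.

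## 2 Model and notation

### 2.1 Notation

We write $x^+=\max\{x,0\}$ and $\mathbb E[Z;\mathcal A]=\mathbb E[Z\mathbf 1_{\mathcal A}]$, and use the convention $0\cdot\infty=0$. The relation $Z'\le_{\rm st}Z$ means that $\mathbb P[Z'>t]\le\mathbb P[Z>t]$ for all $t$.

### 2.2 System model

There are $n$ tasks. The execution times of all copies are independent and distributed as a random variable $X\in(0,\infty)$, with distribution function $F$ and tail $\bar F=1-F$. When a copy finishes, the scheduler learns this at once and the other copies of that task stop. *Killing* means stopping a copy while its task is still unfinished.

**Definition 1 (Schedule).** A *schedule* $\mathbf s$ for one task is a list of pairs $(t_j,d_j)$, with starting times $t_j\ge0$ and timeouts $d_j\in(0,\infty]$. Only finitely many $t_j$ lie in any bounded interval. If the task is unfinished, copy $j$ is launched at time $t_j$ and killed at time $t_j+d_j$. A *keep schedule* has all $d_j=\infty$.

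Keep schedules are the starting time vectors of [2]. We allow infinite vectors because $X$ may be unbounded.

Let $X_j$ be the execution time of copy $j$. Put $Y_j=X_j$ if $X_j\le d_j$, and $Y_j=\infty$ otherwise. The completion time and machine time of the task are

$$
T(\mathbf s)=\min_j\,(t_j+Y_j),\qquad C(\mathbf s)=\sum_j\min\{(T(\mathbf s)-t_j)^+,\,d_j\}. \tag{1}
$$

A *static policy* chooses one schedule per task at time $0$, possibly using a random seed. A *dynamic policy* may also revise all future launches and kills whenever a task finishes. Its decisions are measurable functions, defined on all histories, of the seed and of which tasks have finished and when. Learning which copy finished would add nothing, since the scheduler can sample this from its conditional law.

A *keep policy* never kills. For $n=1$, static and dynamic policies coincide, as observed in [2]. We compare only policies and schedules that finish with probability one.

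### 2.3 Performance metrics

Let $T_i$ and $C_i$ be the completion time and machine time of task $i$. Following [2], for $\lambda\in[0,1]$ we set

$$
T=\max_iT_i,\qquad C=\frac1n\sum_iC_i,\qquad J_\lambda(\pi)=\lambda\,\mathbb E[T(\pi)]+(1-\lambda)\,\mathbb E[C(\pi)].
$$

Let $J_\lambda^{\rm kill}$ be the infimum of $J_\lambda$ over all dynamic policies, and $J_\lambda^{\rm keep}$ the infimum over dynamic keep policies.

### 2.4 Two constants

Call a sequence $\mathbf x$ *admissible* if $0=x_0<x_1\le x_2\le\cdots$ and $x_k\to\infty$. With infima over admissible sequences, define

$$
\Phi(\mathbf x)=\sum_{k\ge1}x_ke^{-x_{k-1}},\qquad
\kappa=\inf_{\mathbf x}\Phi(\mathbf x),\qquad
\gamma=\inf_{\mathbf x}\frac{\Phi(\mathbf x)}{1-e^{-x_1}}.
$$

Also let $A(\mathbf x)=\sum_{k\ge1}e^{-x_k}$.

Solving the stationarity equations numerically gives $\kappa\approx2.3645$ at $(0.7465,2.110,3.908,\dots)$, and $\gamma\approx3.086$ at $(1.909,3.659,5.754,\dots)$. The proofs do not rely on these decimals. They use only the definitions and the following lemma.

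**Lemma 1.** *Both infima are attained, $\kappa<2.3683$, and $\gamma<3.09$. Every minimizer $\mathbf x$ of $\Phi$ satisfies $1+2.1A(\mathbf x)\le\kappa$.*

## 3 Motivating example

Let $X=1$ with probability $0.001$ and $X=10$ otherwise. Launch $100$ copies at time $0$ and kill all but one at time $1$. The task ends at time $1$ with probability $0.09521$ and at time $10$ otherwise. The expected machine time is about $108$. Omitting the kills leaves the completion time unchanged and raises the expected machine time to about $914$.

A keep policy does better by tossing a coin. With probability $0.888$ it launches a single copy. With probability $0.112$ it launches $1900$ copies at each integer time until the task ends.

Each such batch succeeds within one time unit with probability $b=1-0.999^{1900}\approx0.8506$. The task therefore ends at time $1$ with probability at least $0.112\,b>0.09525$, and always by time $10$. So this policy is at least as fast as the one that kills. Its expected machine time is at most

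$$
10+0.112\cdot1900/b^2<305 .
$$

The coin replaces a small attempt, whose failures would linger, by a rare large attempt that ends the task quickly. Our main construction does this separately for every copy that would have been killed.

## 4 Single-task scheduling

In this section $n=1$. The proofs are in Section 6.

### 4.1 General execution time distribution

Our policies are built from the following keep schedules.

**Definition 2 (Cascade).** Let $d>0$ and let $0=N_0<N_1<N_2<\cdots$ be integers. The *cascade* with period $d$ and sizes $(N_k)$, started at time $t$, launches $N_k-N_{k-1}$ copies at time $t+(k-1)d$ for each $k\ge1$.

**Theorem 2 (No slowdown).** *For every $F$ and every schedule $\mathbf s$ there is a random keep schedule $\mathbf s'$ such that*

$$
T(\mathbf s')\le_{\rm st}T(\mathbf s)\qquad\text{and}\qquad\mathbb E[C(\mathbf s')]\le\gamma\,\mathbb E[C(\mathbf s)].
$$

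Thus one keep policy matches the original schedule at every deadline simultaneously. If only expectations matter, the constant improves. For $\tau<\infty$ with $F(\tau)>0$, let

$$
\mu(\tau)=\mathbb E[X\mid X\le\tau],\qquad
\ell(\tau)=\frac{\mathbb E[\min\{X,\tau\}]}{F(\tau)},
$$

and put

$$
L_\lambda=\inf_\tau\{\lambda\mu(\tau)+(1-\lambda)\ell(\tau)\}.
$$

Here $\ell(\tau)$ is the expected machine time of restarting with timeout $\tau$, as in [6].

**Theorem 3.** *For one task, every $F$ and every $\lambda\in[0,1]$,*

$$
L_\lambda\le J_\lambda^{\rm kill}\le J_\lambda^{\rm keep}\le\kappa L_\lambda .
$$

*The last inequality holds even if the infimum is restricted to single deterministic cascades.*

For $\lambda=0$, the first inequality is the lower bound of [6].

### 4.2 Bimodal execution time distribution

The two-valued distributions used in [2] to model stragglers show that neither constant can be improved.

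**Theorem 4.** *The following hold for one task, even among bimodal distributions.*

*(a) Theorem 2 is false with any constant smaller than $\gamma$.*

*(b) If $\mathbf s'$ must be deterministic, Theorem 2 is false with any finite constant.*

*(c) For every $\lambda\in[0,1)$, $\ \sup_F J_\lambda^{\rm keep}/J_\lambda^{\rm kill}=\kappa$.*

## 5 Multi-task scheduling

We now allow any number of tasks. The proofs are in Section 7.

**Theorem 5.** *For every $F$, every $n$ and every dynamic policy $\pi$, there is a randomized static keep policy $\pi'$ such that*

$$
T_i(\pi')\le_{\rm st}T_i(\pi)\ \text{ for all } i,\qquad \mathbb E[C(\pi')]\le\gamma\,\mathbb E[C(\pi)]. \tag{2}
$$

*If $\pi$ is static, then also $T(\pi')\le_{\rm st}T(\pi)$. For each $n$, the constant in (2) is optimal, even if $\pi'$ may be dynamic.*

A dynamic policy can correlate the $T_i$, so (2) alone does not control their maximum. To handle the maximum, we reduce the job to a single-task problem with a different objective. For a schedule $\mathbf s$, define

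$$
Q_{\mathbf s}(u)=\inf\{t\ge0:\mathbb P[T(\mathbf s)>t]\le u\},\qquad
R(\mathbf s)=n\int_0^{1/n}Q_{\mathbf s}(u)\,du .
$$

Thus $R(\mathbf s)$ is the mean completion time over the slowest $1/n$ fraction of outcomes. Put

$$
H(\mathbf s)=\lambda R(\mathbf s)+(1-\lambda)\mathbb E[C(\mathbf s)].
$$

**Theorem 6 (Separation by tail completion time).** *Let $F$, $n$ and $\lambda\in[0,1]$ be arbitrary. The static policy that gives every task the schedule $\mathbf s$ has $J_\lambda\le H(\mathbf s)$. With infima over deterministic schedules:*

*(a) $\displaystyle\inf_{\mathbf s\text{ keep}}H(\mathbf s)\le\frac e{e-1}J_\lambda^{\rm keep}$ and $\displaystyle\inf_{\mathbf s}H(\mathbf s)\le\frac e{e-1}J_\lambda^{\rm kill}$.*

*(b) $\displaystyle\inf_{\mathbf s\text{ keep}}H(\mathbf s)\le3.16\,J_\lambda^{\rm kill}$.*

*(c) For every $n$ and $\lambda<1$, $\ \kappa\le\sup_FJ_\lambda^{\rm keep}/J_\lambda^{\rm kill}\le3.16$. The supremum equals $\kappa$ if $n=1$ or $\lambda=0$.*

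The multi-task heuristic of [2] searches among policies that give all tasks the same starting time vector. By (b), this class is within a constant factor of optimal when the length of the vector is unrestricted. This is a guarantee for the class, not for that heuristic.

## 6 Proofs for single-task scheduling

### 6.1 Proof of Lemma 1

*Upper bounds.* The sequence $(\ln2,2,4,6,\dots)$ gives

$$
\kappa\le\ln2-1+2(1-e^{-2})^{-2}<2.3683 .
$$

The sequence $x_k=1.9k$ gives $\gamma\le1.9(1-e^{-1.9})^{-3}<3.09$.

*Attainment.* We use a compactness argument, as in [11]. For either problem, take a minimizing family with objective at most $4$. Then $x_k\le4e^{x_{k-1}}$, so each coordinate is bounded and a subsequence converges coordinatewise. By Fatou's lemma, it suffices to show that the limit can be taken admissible.

For $\gamma$, note that $\Phi(\mathbf x)\ge\sum_k(x_k-x_{k-1})e^{-x_{k-1}}\ge1$. Hence $1-e^{-x_1}\ge1/4$ throughout the family.

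For $\kappa$, deleting $x_1$ changes $\Phi$ by $x_2(1-e^{-x_1})-x_1$, which is nonpositive if $x_2\le1$. We may therefore assume $x_2>1$ throughout the family, and delete $x_1$ from the limit if it is zero.

In both cases the limit has positive terms and finite $\Phi$, which forces $x_k\to\infty$.

*The bound on $A$.* Let $\mathbf x$ minimize $\Phi$, and write $A=A(\mathbf x)$ and $\Delta_k=x_k-x_{k-1}$. Deleting a repeated term would lower $\Phi$, so $\mathbf x$ is strictly increasing. Differentiating in $x_k$ gives the recursion of [11],

$$
x_{k+1}=e^{\Delta_k}\qquad(k\ge1).
$$

Consequently $\Delta_k$ is increasing, and

$$
\kappa=x_1+\sum_{k\ge1}e^{-x_{k-1}}=1+x_1+A. \tag{3}
$$

Let $y=x_2=e^{x_1}$. We show that $y>2.05$.

Suppose first that $y\le1.35$, so that $x_1<0.31$. The admissible sequence $(x_2-x_1,x_3-x_1,\dots)$ has $\Phi$-value $e^{x_1}(\kappa-x_1-x_1A)$, which must be at least $\kappa$. By (3), this gives

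$$
x_1^2\ge\kappa(e^{-x_1}-1+x_1)\ge\kappa\,(x_1^2/2-x_1^3/6).
$$

Hence $\kappa\le6/(3-x_1)<2.24$. But (3) also gives $\kappa\ge1+x_1+e^{-x_1}+e^{-y}\ge2+e^{-1.35}>2.25$, a contradiction.

Suppose next that $1.35\le y\le2.05$. The recursion gives

$$
\Delta_3=g(y):=e^y/y-y,\qquad \Delta_4=f(y):=e^{g(y)}-g(y)-y .
$$

The function $g$ is positive and convex, and $e^z-z$ is increasing and convex for $z\ge0$. So $f$ is convex. We have $f(1.35)=1.657\ldots$ and $f(2.05)=1.903\ldots$. Therefore $\Delta_4\le a(y)$, where $a$ is the affine function with $a(1.35)=1.66$ and $a(2.05)=1.91$.

On the other hand, $\Delta_5\ge\Delta_4\ge\Delta_3\ge\Delta_2=y-\ln y\ge1$, so

$$
e^{\Delta_4}=x_5=y+\Delta_3+\Delta_4+\Delta_5\ge y+1+2\Delta_4 .
$$

Since $e^z-2z$ increases for $z\ge1$, we obtain $e^{a(y)}-2a(y)-y\ge1$. The left side is convex in $y$, and its values at the two endpoints are below $0.6$ and $0.9$. This is again a contradiction.

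Thus $x_1>\ln2.05>0.7178$, and (3) gives $A<0.6505$. Hence $x_1>1.1A$, and (3) yields $\kappa\ge1+2.1A$. ∎

### 6.2 Proofs related to cascades

Consider a cascade with period $d$, and let $q=\bar F(d)$. Let $Z$ be the time from its start until one of its copies finishes. During the $k$-th period, the $N_{k-1}$ older copies have age at least $d$. So for $0\le u<d$,

$$
\mathbb P[Z>(k-1)d+u]\le q^{N_{k-1}}\bar F(u)^{N_k-N_{k-1}}\le q^{N_{k-1}}\bar F(u). \tag{4}
$$

The next lemma converts real sequences into cascade sizes without loss.

**Lemma 7.** *Let $0<p<1$ and $q=1-p$, and let $\mathbf x$ be admissible. There are random integers $0=N_0<N_1<\cdots$ such that*

$$
p\,\mathbb E\sum_{k\ge1}N_kq^{N_{k-1}}\le\Phi(\mathbf x),\qquad
\mathbb E\,q^{N_1}\le e^{-x_1},\qquad
\mathbb E\sum_{k\ge1}q^{N_k}\le qe^pA(\mathbf x).
$$

*Proof.* Let $\xi$ be uniform on $[0,1)$, and put $K_k=\lfloor x_k/p+\xi\rfloor$. Write $x_k/p=j+\delta$, with $j$ an integer and $0\le\delta<1$. Then

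$$
\mathbb EK_k=x_k/p,\qquad \mathbb E\,q^{K_k}=q^j(1-\delta p)\le e^{-x_k}.
$$

As functions of $\xi$, $K_k$ is nondecreasing and $q^{K_{k-1}}$ is nonincreasing. Their covariance is therefore nonpositive, so $p\,\mathbb E[K_kq^{K_{k-1}}]\le x_ke^{-x_{k-1}}$.

We also have $\mathbb E[q^{K_k};K_k\ge1]\le qe^{p-x_k}$. If $j\ge1$, this holds because the left side is $q\cdot q^{j-1}(1-\delta p)$. If $j=0$, it holds because the left side is at most $q$ and $x_k<p$.

Let $N_1<N_2<\cdots$ be the distinct positive values of $(K_k)$. Removing zeros and repetitions only deletes terms from $\sum_k K_kq^{K_{k-1}}$ and from $\sum_k q^{K_k}\mathbf 1\{K_k\ge1\}$. Also $N_1\ge K_1$. The three bounds follow. ∎

### 6.3 Proof of Theorem 2

*Construction.* We replace each copy $j$ independently. Write $d=d_j$, $p=F(d)$ and $q=1-p$. If $p=0$, delete the copy. If $p=1$, retain it without a timeout.

Otherwise, apply Lemma 7 to a sequence attaining $\gamma$. The expectation of $p\sum_kN_kq^{N_{k-1}}-\gamma(1-q^{N_1})$ is then nonpositive. So there are deterministic sizes $(N_k)$ with

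$$
\theta\sum_{k\ge1}N_kq^{N_{k-1}}\le\gamma,\qquad\text{where }\ \theta=\frac p{1-q^{N_1}}\le1. \tag{5}
$$

With probability $\theta$, replace copy $j$ by the cascade with these sizes and period $d$, started at $t_j$. With probability $1-\theta$, delete it. The union of all replacements is a keep schedule $\mathbf s'$.

*Completion time.* Let $t_j+Y_j'$ be the time at which the replacement of copy $j$ would finish if run alone, with $Y'_j=\infty$ for a deleted copy. We claim that $Y_j'\le_{\rm st}Y_j$.

This is clear if $p\in\{0,1\}$. Otherwise, for $u\le d$, concavity of $z\mapsto1-(1-z)^{N_1}$ gives

$$
\mathbb P[Y_j'\le u]=\theta\bigl(1-(1-F(u))^{N_1}\bigr)\ge\theta\,\frac{F(u)}p\,(1-q^{N_1})=F(u).
$$

For finite $u>d$, we have $\mathbb P[Y_j'\le u]\ge p=\mathbb P[Y_j\le u]$. This proves the claim. By independence, $T(\mathbf s')\le_{\rm st}T(\mathbf s)$.

*Machine time.* Let $G_j(u)=\mathbb P[\min_{i\ne j}(t_i+Y_i)>t_j+u]$, and define $G_j'$ in the same way from the $Y_i'$. Both functions are nonincreasing, and $G_j'\le G_j$ by the claim. Under $\mathbf s$, copy $j$ has expected running time

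$$
c_j=\int_0^d\bar F(u)\,G_j(u)\,du .
$$

If $p\in\{0,1\}$, its replacement has expected machine time at most $c_j$. Otherwise, the cascade runs $N_k$ copies in its $k$-th period, as long as neither it nor another replacement has finished. By independence, (4) and (5), the replacement has expected machine time at most

$$
\theta\sum_{k\ge1}N_kq^{N_{k-1}}\int_0^d\bar F(u)\,G_j'\bigl((k-1)d+u\bigr)\,du\le\gamma c_j .
$$

Summing over $j$ completes the proof. ∎

### 6.4 Proof of Theorem 3

Write $I(\tau)=\mathbb E[\min\{X,\tau\}]=\int_0^\tau\bar F(u)\,du$.

*Lower bound.* It suffices to consider a deterministic schedule. By the definition of $L_\lambda$,

$$
\lambda\,\mathbb E[X;X\in B]+(1-\lambda)I(D)\ge L_\lambda\,\mathbb P[X\in B] \tag{6}
$$

for $B=(0,D]$ and all finite $D\ge0$. Taking increasing limits gives (6) also for $B=(0,D)$, including $D=\infty$.

Say that copy $j$ *wins* if $j$ is the smallest index with $t_j+Y_j=T$. Condition on the execution times of all other copies, and put

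$$
D_j=\min\Bigl\{d_j,\ \bigl(\min_{i\ne j}(t_i+Y_i)-t_j\bigr)^+\Bigr\}.
$$

Copy $j$ runs for time $\min\{X_j,D_j\}$. It wins exactly when $X_j\in B_j$, where $B_j$ is either $(0,D_j]$ or $(0,D_j)$ and is determined by the other copies.

Apply (6), take expectations, and sum over $j$. Exactly one copy wins, and its execution time is at most $T$. Hence $\lambda\mathbb E[T]+(1-\lambda)\mathbb E[C]\ge L_\lambda$.

*Performance of one cascade.* Fix $\tau$ with $p=F(\tau)>0$, and write $q=1-p$, $\mu=\mu(\tau)$ and $\ell=\ell(\tau)$. If $p=1$, a single copy has $\mathbb E[T]=\mathbb E[C]=\mu=\ell$, and so does any cascade with period $\tau$ and $N_1=1$. Assume therefore that $p<1$.

Apply Lemma 7 to a minimizer $\mathbf x$ of $\Phi$, and write $A=A(\mathbf x)$. Start the resulting random cascade at time $0$ with period $\tau$. By (4),

$$
\mathbb E[C]\le I(\tau)\,\mathbb E\sum_kN_kq^{N_{k-1}}\le\kappa\ell. \tag{7}
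$$

For an integer $b\ge1$ and $u\le\tau$, convexity gives

$$
\bar F(u)^b\le q^b+(1-q^b)\,\frac{\bar F(u)-q}{p}.
$$

Since $\int_0^\tau(\bar F-q)=p\mu$, it follows that $\int_0^\tau\bar F^b\le q^b\tau+(1-q^b)\mu$. The first bound in (4) and Lemma 7 now give

$$
\mathbb E[T]\le\mathbb E\sum_{k\ge1}\bigl[q^{N_k}\tau+(q^{N_{k-1}}-q^{N_k})\mu\bigr]\le\mu+qe^pA\,\tau. \tag{8}
$$

*Choice of the period.* Suppose first that $\ell(s)\ge\ell(\tau)$ for all $s\le\tau$ with $F(s)>0$. Then $I'(s)=1-F(s)\ge1-I(s)/\ell$ almost everywhere on $[0,\tau]$, so $(\ell-I(s))e^{s/\ell}$ is nonincreasing. Since $I(\tau)=p\ell$, this yields

$$
\tau\le\ell\ln(1/q)\le \ell\,p/\sqrt q .
$$

Substituting $p\ell=p\mu+q\tau$ and rearranging gives

$$
q\tau\le(q+\sqrt q)\,\mu\le\tfrac12(1+3q)\,\mu .
$$

The function $\tfrac12(1+3q)e^{1-q}$ is largest at $q=2/3$, where it equals $\tfrac32e^{1/3}<2.1$. By (8) and Lemma 1,

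$$
\mathbb E[T]\le(1+2.1A)\mu\le\kappa\mu .
$$

Together with (7), this gives $J_\lambda\le\kappa(\lambda\mu+(1-\lambda)\ell)$.

For general $\tau$, choose $s_r\to s_*\in[0,\tau]$ such that $\ell(s_r)$ tends to the infimum of $\ell$ on $(0,\tau]$. There are two cases.

- If $s_*>0$, the infimum is attained at $s_*$, because $I$ is continuous and $F$ is upper semicontinuous. Since $\mu(s_*)\le\mu(\tau)$, we may use the period $s_*$.
- If $s_*=0$, the cascades with periods $s_r$ have $\mathbb E[T]\le(1+A)s_r\to0$ by (8), and $\limsup\mathbb E[C]\le\kappa\ell(\tau)$ by (7).

In either case, the infimum of $J_\lambda$ over random cascades is at most $\kappa(\lambda\mu(\tau)+(1-\lambda)\ell(\tau))$. Every random cascade has a realization with no larger $J_\lambda$. Taking the infimum over $\tau$ finishes the proof. ∎

### 6.5 Proof of Theorem 4

Let $X=1$ with probability $p\in(0,1)$ and $X=M$ otherwise, where $M\ge8$ is an integer. Put $h=-\ln(1-p)$.

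**Lemma 8.** *For this distribution, every deterministic or random keep schedule satisfies*

$$
h\,\mathbb E[C]\ge\frac{\kappa}{1+3(1+1/h)/(M-1)}
\qquad\text{and}\qquad
h\,\mathbb E[C]\ge\frac{\gamma\,\mathbb P[T\le1]}{1+6/(M-1)} .
$$

*Proof.* Both inequalities are preserved by mixtures, so take a deterministic schedule. Shift it so that its first launch is at time $0$. This preserves $C$ and does not decrease $\mathbb P[T\le1]$.

Let $\nu(t)$ be the number of starting times that are at most $t$. For $t<M$ we have $\mathbb P[T>t]=e^{-h\nu(t-1)}$. Hence

$$
h\,\mathbb E[C]\ge\int_0^Mh\nu(t)\,e^{-h\nu(t-1)}\,dt=\int_0^1\Sigma(v)\,dv ,
$$

where

$$
\Sigma(v)=\sum_{k=1}^Mx_ke^{-x_{k-1}},\qquad x_k=h\,\nu(v+k-1).
$$

Fix $v\in[0,1)$ and write $\Sigma=\Sigma(v)$. Then $x_0=0$, $x_1\ge h$, and $1-e^{-x_1}\ge\mathbb P[T\le1]$.

Some index $k\in\{2,\dots,M\}$ contributes at most $\Sigma/(M-1)$ to the sum. For $y=x_{k-1}$, this implies $ye^{-y}\le\Sigma/(M-1)$. The admissible sequence $\mathbf x'=(x_1,\dots,x_{k-1},y+1,y+2,\dots)$ therefore satisfies

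$$
\Phi(\mathbf x')\le\Sigma+3(y+1)e^{-y}\le\Sigma\left(1+\frac{3(1+1/y)}{M-1}\right). \tag{9}
$$

Since $\Phi(\mathbf x')\ge\kappa$ and $y\ge h$, the first claimed bound holds for $\Sigma$.

If $y\ge1$, the second bound follows from (9) and $\Phi(\mathbf x')\ge\gamma(1-e^{-x_1})$. If $y<1$, it follows from

$$
\Sigma\ge7ye^{-y}\ge\frac7{e-1}(1-e^{-y})\ge\gamma(1-e^{-x_1}).
$$

Integrating over $v$ proves the lemma. ∎

We now prove the theorem. In each part, $r$ is an integer tending to infinity.

(a) Take $p=r^{-3}$ and $M=r$. Let $\mathbf s$ launch $r^2$ copies at time $0$ and kill all but one at time $1$. Then $C(\mathbf s)\le r^2+r$ and $\mathbb P[T(\mathbf s)\le1]\sim1/r$. By Lemma 8, any random keep schedule that finishes by time $1$ with at least this probability has $\mathbb E[C]\ge(\gamma-o(1))r^2$.

(b) In the same example, a deterministic keep schedule matching this probability must have $\nu(0)\ge r^2$. Then $y\ge1/r$ in (9), so $\Sigma\ge\kappa/5$. Its expected machine time is at least $\kappa/(5h)$, which is of order $r^3$.

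(c) Take $p=r^{-2}$ and $M=r^3$. Launch $r$ copies with timeout $1$ at each integer time. This schedule has $\mathbb E[T]\sim r$ and $\mathbb E[C]\sim r^2$, so $J_\lambda^{\rm kill}\le(1-\lambda+o(1))r^2$. Lemma 8 gives $J_\lambda^{\rm keep}\ge(1-\lambda)(\kappa-o(1))r^2$. Theorem 3 supplies the matching upper bound. ∎

## 7 Proofs for multi-task scheduling

### 7.1 Decoupling the tasks

From the viewpoint of one task, the other tasks are only a source of randomness.

**Lemma 9.** *Every dynamic policy can be realized using its seed $\omega$ and independent uniform variables $U_1,\dots,U_n$ on $(0,1)$ so that the following holds. For each $i$ there is a schedule $\mathbf s_i$, depending only on $\omega$ and $(U_j)_{j\ne i}$, such that $T_i=Q_{\mathbf s_i}(U_i)$ and $C_i$ is obtained from $\mathbf s_i$ and $T_i$ by (1). For a keep policy, each $\mathbf s_i$ is a keep schedule.*

*Proof.* At any moment, an unfinished task $i$ has a current schedule, consisting of its executed past and its planned future. The survival function of this schedule is

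$$
S_i(t)=\prod_j\bar F\bigl(\min\{(t-t_j)^+,d_j\}\bigr).
$$

A revision at time $t$ does not change $S_i$ on $[0,t]$. Run the policy, declaring task $i$ finished at the first time $t$ with $S_i(t)\le U_i$.

Condition on the seed and on the history at a decision time $t$. For the unfinished tasks, the $U_i$ are then independent and uniform on $(0,S_i(t))$. Under their current schedules, these tasks therefore survive to time $t'>t$ independently, with probabilities $S_i(t')/S_i(t)$. The original system has the same conditional law. By induction over the at most $n$ decision times, the two runs have the same distribution.

Now repeat the run with the same randomness, but never declare task $i$ finished. Let $\mathbf s_i$ be its final schedule, which does not depend on $U_i$. The two runs make identical decisions before $T_i$. So the survival functions of task $i$ agree on $[0,T_i]$, as does the machine time it has used by $T_i$. This gives both formulas. ∎

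In particular, given $\omega$ and $(U_j)_{j\ne i}$, the pair $(T_i,C_i)$ has the law of $(T(\mathbf s_i),C(\mathbf s_i))$. Since the policy finishes with probability one, so does almost every $\mathbf s_i$.

### 7.2 Proof of Theorem 5

At time $0$, the policy $\pi'$ samples $(\mathbf s_1,\dots,\mathbf s_n)$ as in Lemma 9, using private randomness. It then applies Theorem 2 to each schedule, with independent coins. This gives (2).

If $\pi$ is static, the $\mathbf s_i$ depend only on the seed. Given the seed, the tasks are independent under both policies. Multiplying the inequalities between their conditional distribution functions, and then averaging over the seed, gives $T(\pi')\le_{\rm st}T(\pi)$.

For optimality, give every task the schedule from the proof of Theorem 4(a). By Lemma 9, each task of a dynamic keep policy behaves as a random keep schedule. Lemma 8 therefore applies to each task, and gives the same lower bound. ∎

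### 7.3 Proof of Theorem 6

For $\beta\ge1$, put

$$
\Gamma_\beta=\inf_{\mathbf s}\{\lambda R(\mathbf s)+\beta(1-\lambda)\mathbb E[C(\mathbf s)]\}.
$$

**Lemma 10.** *Let $k\ge1$ be an integer, let $\beta\ge k$, and let $P$ be Poisson with mean $c=k/\beta$. Every dynamic policy satisfies*

$$
J_\lambda\ge\frac{\mathbb E[\min\{P,k\}]}k\;\Gamma_\beta .
$$

*For a keep policy, the infimum defining $\Gamma_\beta$ may be restricted to keep schedules.*

*Proof.* Use the realization of Lemma 9. Let $V_i$ be the $k$-th smallest of $(U_j)_{j\ne i}$, with $V_i=1$ if $n\le k$. Put $W_i=\min\{V_i,c/n\}$. At most $k$ indices satisfy $U_i<W_i$, so

$$
T\ge\frac1k\sum_iT_i\,\mathbf 1\{U_i<W_i\}.
$$

Neither $W_i$ nor $\mathbf s_i$ depends on $U_i$. Write $\bar C(\mathbf s)$ for the expected machine time of a fixed schedule $\mathbf s$. Integrating over $U_i$ in the $i$-th term gives

$$
J_\lambda\ge\sum_i\mathbb E\left[\frac\lambda k\int_0^{W_i}Q_{\mathbf s_i}(u)\,du+\frac{1-\lambda}n\,\bar C(\mathbf s_i)\right].
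$$

The function $Q_{\mathbf s_i}$ is nonincreasing and $W_i\le1/n$, so the integral is at least $W_iR(\mathbf s_i)$. Also $1/n\ge\beta W_i/k$. Therefore

$$
J_\lambda\ge\frac{\Gamma_\beta}k\sum_i\mathbb E[W_i]
=\frac{\Gamma_\beta}k\sum_i\mathbb P[U_i<W_i]
=\frac{\Gamma_\beta}k\,\mathbb E[\min\{B,k\}],
$$

where $B=\#\{i:U_i<c/n\}$ is binomial with parameters $n$ and $c/n$.

A concave function on the nonnegative integers lies below the line through its values at $0$ and $1$. Hence replacing a Bernoulli summand of $B$ by an independent Poisson variable with the same mean cannot increase the last expectation. Replacing the $n$ summands in turn proves the lemma. ∎

We now prove the theorem. For every schedule $\mathbf s$ and every $z\ge0$,

$$
R(\mathbf s)\le z+n\,\mathbb E[(T(\mathbf s)-z)^+],\qquad\text{with equality at }z=Q_{\mathbf s}(1/n). \tag{10}
$$

This follows by integrating $Q_{\mathbf s}\le z+(Q_{\mathbf s}-z)^+$ over $(0,1/n)$. Since $\max_iT_i\le z+\sum_i(T_i-z)^+$, the equality case shows that giving every task the schedule $\mathbf s$ yields $J_\lambda\le H(\mathbf s)$.

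(a) Apply Lemma 10 with $k=\beta=1$. Then $\Gamma_1=\inf H$ and $\mathbb E[\min\{P,1\}]=1-1/e$.

(b) Fix a schedule $\mathbf s$, let $z=Q_{\mathbf s}(1/n)$, and let $\mathbf s'$ be the random keep schedule of Theorem 2. Apply (10) with this $z$ to each realization of $\mathbf s'$. Since $T(\mathbf s')\le_{\rm st}T(\mathbf s)$, the average of $R$ over these realizations is at most $R(\mathbf s)$. So some realization has

$$
H\le\lambda R(\mathbf s)+\gamma(1-\lambda)\mathbb E[C(\mathbf s)].
$$

As $\gamma<3.09$, we conclude that $\inf_{\rm keep}H\le\Gamma_{3.09}$. Now apply Lemma 10 with $k=3$ and $\beta=3.09$. For $c=3/3.09$,

$$
\frac{\mathbb E[\min\{P,3\}]}3=1-\frac{e^{-c}}3\left(3+2c+\frac{c^2}2\right)>0.3165>\frac1{3.16}.
$$

This proves (b).

(c) The upper bound follows from (b). For the lower bound, fix $n$ and give every task the schedule from the proof of Theorem 4(c). Then $\mathbb E[T]\le\sum_i\mathbb E[T_i]=O(r)$ and $\mathbb E[C]\sim r^2$. By Lemmas 8 and 9, every dynamic keep policy has $\mathbb E[C]\ge(\kappa-o(1))r^2$. So the supremum is at least $\kappa$.

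Equality for $n=1$ is Theorem 4(c). For $\lambda=0$, Lemma 9 shows that both optimal costs equal their single-task values, so equality holds for every $n$. ∎

## 8 Concluding remarks

Describing a replication policy by its starting times alone loses only a constant factor. For one task, the exact factor is $\gamma$ if no quantile of the completion time may increase, and $\kappa$ for the weighted cost with $\lambda<1$. For many tasks, giving up both killing and dynamic decisions raises the optimal weighted cost by a factor of at most $3.16$.

The unlimited supply of machines is essential. For the distribution of Section 6.5, a keep policy limited to $m$ machines has expected machine time at least $(1-p)^mM$. Restarting on one machine costs $1/p$, so the ratio is unbounded as $M$ grows.

Three questions remain open. We have not determined whether the worst-case ratio in Theorem 6(c) equals $\kappa$ when $n\ge2$ and $0<\lambda<1$. We do not know whether $e/(e-1)$ is the exact worst-case advantage of dynamic over static launching. Finally, Theorem 5 preserves the distribution of the job completion time only when the original policy is static, and we do not know whether this extends to dynamic policies.
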